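# Bulk-Robust shortest paths of width two: a short proof of the 13-approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** Adjiashvili, Stiller and Zenklusen proved that Bulk-Robust Shortest Path has a polynomial 13-approximation algorithm when every interdiction set contains at most two edges. We give a short, self-contained proof that covers directed and undirected graphs at once. The algorithm buys two paths that together survive any single failure, solves the cut relaxation, and rounds it by four shortest path computations.

## 1 Introduction

This paper concerns connecting two vertices cheaply when the possible failures are listed explicitly. An instance of *Bulk-Robust Shortest Path* consists of a graph $G=(V,E)$, costs $w:E\to\mathbb Z_{\ge0}$, terminals $s\neq t$, and a list $\Omega=\{F_1,\dots,F_m\}$ of edge sets, called *interdiction sets*. The task is to find a set attaining

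$$\mathrm{OPT}=\min_{S\subseteq E}\{w(S): S\setminus F\text{ contains an } s\text{–}t\text{ path for every }F\in\Omega\}.$$

The *width* of the instance is $k=\max_{F\in\Omega}|F|$. The model is due to Adjiashvili, Stiller and Zenklusen [4].

### 1.1 Motivation

Width two is the first case in which edges fail together, and the first hard case. Width one is solvable in polynomial time [1]. Width two is APX-hard and admits a 13-approximation [4, Theorems 8 and 18].

The proof of the latter bound passes through several intermediate problems. It starts with a solution that survives single failures and describes its possible repairs by fixing paths. An Euler tour argument turns the repair problem into a Set Cover problem over links. The structure of the initial solution then gives four modes in which a link can repair a failure. Each mode is reduced to Interval Covering, two of them after redundant interdiction sets are discarded, and total unimodularity completes the rounding. Our aim is to obtain the same guarantee without these intermediate problems.

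### 1.2 Contribution

We prove the 13-approximation for width at most two by rounding a linear program on the original edges. Three ingredients come from [4]: starting from two paths, applying a threshold to a fractional solution, and dividing the repair into four parts. The rest is replaced by two short lemmas.

**Three cuts.** We say that one vertex *forces* another if a residual network of the fractional solution can send flow $1/3$ from the first to the second. Lemma 3 shows that when both paths fail, the start of a failed edge forces the end of a failed edge. Otherwise three cuts of capacity below $1/3$ would combine into a violated constraint.

**Four shortest paths.** Lemma 4 handles all forced pairs between two given paths by one shortest path computation, at three times the fractional cost. The same argument serves all four ordered pairs of paths, so the ratio is $1+4\cdot3=13$.

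No links, Euler tours or Interval Covering problems are needed. The proof in [4] is written for undirected graphs, with a remark that it can be adapted to directed ones. The proof below applies verbatim to both.

### 1.3 Related work

The exact algorithm for width one is due to Adjiashvili [1]; see also Adjiashvili, Hommelsheim, Mühlenthaler and Schaudt [3]. It is a black box in [4]. We reproduce its argument in Lemma 1 for completeness.

Adjiashvili [2] extended the link approach to an $O(k^2)$-approximation for undirected planar graphs. Chekuri and Jain [5] obtained polylogarithmic ratios for many terminal pairs in undirected graphs when the width is fixed. They also use the cut relaxation below. We know of no other proof of a constant ratio for width two in general graphs.

For a related fault model, Chekuri and Jain divide the violated cuts into a few well-structured families, and our rounding is in the same spirit. Lemma 4 is an elementary instance of the classical fact that a family of $s$–$t$ cuts closed under union and intersection can be covered at its fractional cost (see Frank [6]). Back arcs are borrowed from augmenting path algorithms. The union of intersections in Lemma 3 is the usual way to separate two sets using separators of their individual pairs.

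We do not revisit the logarithmic approximation for matroid bases in [4]. A short route to it is already available from Wolsey's greedy algorithm for submodular covering [8], applied to $X\mapsto\sum_{F\in\Omega}\operatorname{rank}(X\setminus F)$.

### 1.4 Preliminaries and notation

The graph may be directed or undirected and may have parallel edges. We assume that $\Omega\ne\emptyset$ and that the instance is feasible, which can be checked by testing $S=E$. Paths are simple and respect edge directions, if there are any.

An edge *leaves* $U\subseteq V$ if it can be traversed from a vertex in $U$ to a vertex outside $U$. The edges of $G$ leaving $U$ form the set $\delta(U)$. An *$s$–$t$ cut* is a vertex set containing $s$ but not $t$. The capacity of an undirected edge bounds its total flow in both directions. We use the max-flow min-cut theorem, flow decomposition, and polynomial algorithms for shortest paths, integral minimum-cost flows and linear programming [7].

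Write $x(A)=\sum_{e\in A}x_e$ and $w(x)=\sum_e w(e)x_e$. Throughout, $x\in[0,1]^E$ minimizes $w(x)$ subject to

$$x(\delta(U)\setminus F)\ge1\qquad\text{for every }F\in\Omega\text{ and every }s\text{–}t\text{ cut }U.\tag{1}$$

The incidence vector of any feasible solution satisfies (1), so $w(x)\le\mathrm{OPT}$. The constraints say that $x$ supports a unit $s$–$t$ flow in $G-F$ for each $F\in\Omega$. Hence $x$ can be computed by a linear program of polynomial size.

Section 2 contains the proof, and Section 3 lists two remaining questions.

## 2 Bulk-Robust shortest path

From now on the width is at most two. An edge is *vulnerable* if it belongs to some interdiction set.

### 2.1 The initial solution

**Lemma 1** (Adjiashvili [1]) *One can find in polynomial time two $s$–$t$ paths $P_1,P_2$ that share no vulnerable edge and satisfy $w(P_1\cup P_2)\le\mathrm{OPT}$.*

*Proof* Give capacity 1 to vulnerable edges and capacity 2 to all others. An integral $s$–$t$ flow of value 2 yields two paths sharing no vulnerable edge. It therefore suffices to find an edge set $X$ with $w(X)\le\mathrm{OPT}$ in which every $s$–$t$ cut has capacity at least 2.

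An *$a$–$b$ block* is either a non-vulnerable edge from $a$ to $b$ or a union of two edge-disjoint $a$–$b$ paths. Using minimum-cost flows, find a cheapest block for each pair $a\ne b$ that has one. A shortest path computation then gives a cheapest sequence of blocks leading from $s$ to $t$. Let $X$ be their union. Every $s$–$t$ cut contains the start but not the end of one of these blocks, so it has capacity at least 2 in $X$.

In an optimal solution, the edges leaving an $s$–$t$ cut form neither the empty set nor a single vulnerable edge. That solution thus carries an integral acyclic flow of value 2. By acyclicity, the two paths of this flow visit their common edges in the same order. These edges and the stretches before, between and after them form a sequence of pairwise edge-disjoint blocks from $s$ to $t$. Hence $w(X)\le\mathrm{OPT}$. □

### 2.2 Rounding by four shortest paths

Fix the paths of Lemma 1, traversed from $s$ to $t$, and let $H=P_1\cup P_2$. Define a network $N$ on $V$ as follows.

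- Each edge $e\in E\setminus H$ is kept, with capacity $x_e$ and cost $w(e)$.
- For each step of $P_1$ or $P_2$ from $u$ to $v$, there is a *back arc* from $v$ to $u$, with infinite capacity and zero cost.

Let $c(U)$ be the total capacity leaving $U$ in $N$. Call $U$ *closed* if no back arc leaves it. Equivalently, $U$ meets each of $P_1,P_2$ in an initial segment, which may be empty.

**Definition 2** A set $U\subseteq V$ is *light* if $c(U)<1/3$. A vertex $a$ *forces* a vertex $b$ if every light set containing $a$ also contains $b$.

Forcing is reflexive and transitive, and it can be tested by a minimum cut computation. Light sets are closed, so every vertex of $P_1$ or $P_2$ forces all earlier vertices of that path.

**Lemma 3** *Let $F=\{e_1,e_2\}\in\Omega$, where $P_p$ traverses $e_p$ from $u_p$ to $v_p$ for $p=1,2$. Then $u_p$ forces $v_q$ for some $p,q\in\{1,2\}$.*

*Proof* Suppose not. Then for all $p,q$ there is a light set $U_{pq}$ containing $u_p$ but not $v_q$. If $v_2\notin U_{11}$, we may take $U_{12}=U_{11}$. If $v_2\in U_{11}$, then also $u_2\in U_{11}$, and we may take $U_{21}=U_{11}$. So at most three distinct sets occur in

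$$W=(U_{11}\cap U_{12})\cup(U_{21}\cap U_{22}).$$

Any edge or back arc leaving $W$ leaves one of them, and therefore $c(W)<1$. In particular, $W$ is closed. It contains $u_1,u_2$ and misses $v_1,v_2$, so it is an $s$–$t$ cut with $\delta(W)\cap H=F$. Thus $x(\delta(W)\setminus F)=c(W)<1$, contradicting (1). □

For each of the four pairs $p,q\in\{1,2\}$, we now construct a set $R_{pq}\subseteq E\setminus H$. Let $s=a_0,\dots,a_r=t$ be the vertices of $P_p$, and let $b_i$ be the last vertex of $P_q$ forced by $a_i$. It exists because $a_i$ forces $s$. Since $a_{i+1}$ forces $a_i$, and hence $b_i$, the sequence $b_0,\dots,b_r$ never moves backward along $P_q$.

For $0\le i<r$, add to a fresh copy of $N$ a *jump*: an arc from $b_i$ to $a_{i+1}$ with infinite capacity and zero cost. Take a cheapest $s$–$t$ path in this network, and let $R_{pq}$ be the set of edges of $E\setminus H$ on it.

**Lemma 4** *This path exists, and the following hold.*

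(i) *$w(R_{pq})\le3w(x)$.*

(ii) *If a vertex $a$ of $P_p$ forces a vertex $b$ of $P_q$, then every closed set containing $a$ but not $b$ is left by an edge of $R_{pq}$.*

*Proof* (i) For any $s$–$t$ cut $U$, choose $i$ with $a_i\in U$ and $a_{i+1}\notin U$. If $b_i\in U$, a jump leaves $U$. Otherwise $U$ is not light, because $a_i$ forces $b_i$. Every $s$–$t$ cut of the enlarged network thus has capacity at least $1/3$, so there is an $s$–$t$ flow of value $1/3$. This flow costs at most $w(x)$. Some path in its decomposition therefore costs at most $3w(x)$.

(ii) Let $U$ be such a set, and write $a=a_i$. Since $U$ is closed, it contains $a_0,\dots,a_i$. It also misses $b$ and all later vertices of $P_q$, and so it misses $b_i,\dots,b_r$ and $t$. The jump from $b_j$ to $a_{j+1}$ therefore ends inside $U$ if $j<i$, and starts outside $U$ if $j\ge i$. Thus neither a jump nor a back arc leaves $U$. Our $s$–$t$ path must leave $U$, so it does so by an edge of $R_{pq}$. □

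The theorem follows by combining the three lemmas.

**Theorem 5** *Bulk-Robust Shortest Path with width at most two, in directed or undirected graphs, can be approximated within a factor of 13 in polynomial time.*

*Proof* Return

$$S=H\cup R_{11}\cup R_{12}\cup R_{21}\cup R_{22}.$$

This set is computed in polynomial time, and Lemmas 1 and 4(i) give

$$w(S)\le\mathrm{OPT}+12\,w(x)\le13\,\mathrm{OPT}.$$

Suppose that $S\setminus F$ contains no $s$–$t$ path for some $F\in\Omega$. Let $U$ be the set of vertices reachable from $s$ in $S\setminus F$. Both $P_1$ and $P_2$ leave $U$, and they can do so only by edges of $F$. They share no vulnerable edge and $|F|\le2$, so $F=\{e_1,e_2\}$, where $e_p$ is the only edge of $F$ on $P_p$. Hence $P_p$ leaves $U$ exactly once, along $e_p$, say from $u_p$ to $v_p$. It cannot return, since it ends outside $U$. Thus $U$ is closed.

By Lemma 3, some $u_p\in U$ forces some $v_q\notin U$. By Lemma 4(ii), an edge of $R_{pq}$ leaves $U$. This edge lies outside $H\supseteq F$, so it belongs to $S\setminus F$. This contradicts the definition of $U$. □

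## 3 Conclusion and future work

For width two, four shortest path computations complete any two paths sharing no vulnerable edge to a feasible solution. The added cost is at most twelve times the value of the cut relaxation. We leave two questions.

- Is there a constant-factor approximation in general graphs for every fixed width $k\ge3$, as asked in [4]? Our proof uses width two to ensure that each initial path leaves a violated cut only once. This can fail for larger width.
- What is the exact integrality gap of (1) for width two?
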